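# How Many Dolls Does a Matryoshka Need? A Log-Star Law for Fixed-Horizon Entropy-Regularized RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal policy of an entropy-regularized Markov decision process (MDP) with horizon $n$ is a sequence of $n$ stationary policies, which we call *dolls*. We determine how many different dolls near-optimality requires. For every finite MDP, without discounting or ergodicity, we show that the optimal value at temperature $\tau$ is $ng+\tau\kappa\log n+O(1)$, where the index $\kappa\ge0$ is explicit and need not be an integer. The best stationary policy loses $\tau\kappa\log\log\log n+O(1)$. More generally, the best policy with $k$ stationary phases loses $\tau\kappa$ times the $(2k+1)$-fold iterated logarithm of $n$, up to a constant independent of $n$ and $k$. For every $\varepsilon>0$, an $\varepsilon$-optimal policy needs a bounded number of dolls if $\kappa=0$, and $\Theta(\log^*n)$ dolls otherwise. Under aperiodicity, the latter number is $\frac12\log^*n+O_\varepsilon(1)$.

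*Keywords:* reinforcement learning, entropy regularization, non-stationary policies, multichain MDPs, iterated logarithm

## 1 Introduction

In max-entropy reinforcement learning (RL), the agent pays for deviating from a baseline policy, and its optimal behaviour is a Boltzmann distribution (Todorov, 2006; Haarnoja et al., 2017). When the horizon $n$ is fixed, this distribution depends on the number $i$ of remaining steps. The Matryoshka Policy Gradient of Ged and Han Veiga (2023) therefore trains $n$ stationary policies $\pi^{(1)},\dots,\pi^{(n)}$ with separate parameters. Klein et al. (2023) use the same layout without regularization.

The cost of this representation grows linearly with the horizon. In their Appendix A.2, Ged and Han Veiga propose to share parameters, for instance through one network with the extra input $1-1/i$, because consecutive optimal policies should be close for large $i$. Their Proposition 2 supports this for discounted ergodic problems. Their objective, however, is undiscounted, and tasks with terminal states are not ergodic. This leads to the question studied here: *how many of the $n$ dolls have to be different, and what is lost with only $k$ of them?*

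Without regularization, one stationary policy loses a bounded amount at all horizons, in every finite MDP (Brown, 1965; Puterman, 1994, Chapter 9). Entropy changes this. If an irreversible move can be made at any of $n$ times without affecting the long-run reward, then its timing is worth $\tau\log n$. Collecting this bonus requires the move to happen at a nearly uniform time, and no stationary policy achieves that.

**Contributions.** We consider an arbitrary finite MDP at a fixed temperature $\tau>0$.

1. We define an index $\kappa$ and prove that $V_*^{(n)}=ng+\tau\kappa\log n+O(1)$ (Theorem 1).
2. We find the loss of the best policy with $k$ phases up to an additive constant, for all $n$ and $k$. Each additional phase applies two more logarithms (Theorem 2).
3. We determine the number of dolls needed for $\varepsilon$-optimality (Theorem 3).
4. We show that when $\kappa>0$, one nested sequence with bounded loss at all horizons needs $\Theta(\log n)$ dolls (Proposition 1).
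5. We show that the time features $1,i,\log i$ always allow a bounded loss. When $\kappa>0$, a fixed continuous function of $1-1/i$ does not (Proposition 2).

**Comparison with previous results and approaches.** Undiscounted regularized MDPs are usually studied under recurrence or contraction assumptions (Neu et al., 2017; Akbas et al., 2026), which make $V_*^{(n)}-ng$ bounded. Nonlinear Perron–Frobenius theory provides an eigenvector in the strongly connected case (Gaubert and Gunawardena, 2004) and describes the iterates when an eigenvector exists (Akian and Gaubert, 2003). For general finite MDPs, the convergence of $V_*^{(n)}/n$ follows from Bolte et al. (2015). With infinite action sets, it has long been known that the remainder can be unbounded (Bather, 1973).

With deterministic transitions, $e^{V_*^{(n)}/\tau}$ is obtained by iterating a nonnegative matrix (Todorov, 2006). Theorem 1 then reduces to the classical growth rate of matrix powers, with $\kappa+1$ the length of a longest chain of basic classes (Rothblum, 1975; see Rothblum and Whittle, 1982, for controlled products). With random transitions the recursion is nonlinear, and the exponent becomes the value of a control problem.

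The source of the logarithm is visible in Savas et al. (2018), who build on Biondi et al. (2014). They observe that delaying the exit from an end component yields arbitrarily large entropy, and they classify the maximal entropy of an MDP as finite, unbounded or infinite. Chatterjee and Ibsen-Jensen (2012) bound the memory of $\varepsilon$-optimal finite-horizon reachability strategies independently of the horizon. Iterated logarithms also occur in learning with few rounds of adaptivity (Agarwal et al., 2017), where their origin is statistical, whereas here the MDP is known. To our knowledge, Theorems 2 and 3 are new even for deterministic transitions.

Our proofs start from the standard decomposition into end components (Bather, 1973; de Alfaro, 1997) and have three steps:

1. Up to a constant, a value is the linear term, plus the entropy of the exit times from end components, minus explicit penalties (Lemma 2).
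2. A rapidly increasing sequence of exit rates collects nearly all of this entropy.
3. A policy whose exit rates leave a large gap pays for it, either by exiting too abruptly or by distorting its behaviour inside the component (Lemma 3).

## 2 Fixed-horizon max-entropy RL without ergodicity

### 2.1 Definitions

**Markov decision process.** The state space $\mathcal S$ and the action sets $\mathcal A_s$ are finite. We fix transitions $p(s,a,s')$, rewards $r(s,a)$, a baseline $\overline\pi(a|s)>0$ and a temperature $\tau>0$. We write $p_{s,a}f=\sum_{s'}p(s,a,s')f(s')$, and $\|\cdot\|$ is the supremum norm. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $(p,r,\overline\pi,\tau)$.

A *doll* is a stationary policy. A policy of horizon $n$ is a sequence of dolls $\pi=(\pi^{(1)},\dots,\pi^{(n)})$, where $\pi^{(i)}$ is used when $i$ steps remain.

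**Value and loss.** The value of $\pi$ is
$$V_\pi^{(n)}(s)=\mathbb E_\pi\Big[\sum_{t=0}^{n-1}\Big(r(S_t,A_t)-\tau D_{\rm KL}(\pi^{(n-t)}\|\overline\pi)(S_t)\Big)\,\Big|\,S_0=s\Big].$$
For $v:\mathcal S\to\mathbb R$, define
$$Tv(s)=\tau\log\sum_a\overline\pi(a|s)e^{(r(s,a)+p_{s,a}v)/\tau},\qquad \mu_v(a|s)=\overline\pi(a|s)e^{(r(s,a)+p_{s,a}v-Tv(s))/\tau}.$$
Substitution shows that every doll $\mu$ satisfies
$$\sum_a\mu(a|s)\big(r(s,a)+p_{s,a}v\big)-\tau D_{\rm KL}(\mu\|\overline\pi)(s)=Tv(s)-\tau D_{\rm KL}(\mu\|\mu_v)(s).\tag{1}$$
As in Ged and Han Veiga (2023), induction gives the optimal value $V_*^{(n)}=T^n0$, the optimal dolls $\pi_*^{(i)}=\mu_{V_*^{(i-1)}}$, and the identity
$$V_*^{(n)}(s)-V_\pi^{(n)}(s)=\tau\,\mathbb E_\pi\Big[\sum_{t=0}^{n-1}D_{\rm KL}(\pi^{(n-t)}\|\pi_*^{(n-t)})(S_t)\,\Big|\,S_0=s\Big].\tag{2}$$
We call (2) the *loss of $\pi$ from $s$*. The *loss of $\pi$* is its average under a fixed initial distribution $\nu$.

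### 2.2 Rooms, gain and index

An *end component* is a nonempty set of state-action pairs whose transitions stay in its set of states and make that set strongly connected. A pair is *internal* if it belongs to an end component, and is a *jump* otherwise.

Maximal end components have disjoint sets of states, which we call *rooms*. Each remaining state forms a *trivial room*. A jump is allowed to land in the room it started from. A nontrivial room is *aperiodic* if the graph of its internal transitions is aperiodic.

On a nontrivial room $B$, consider the equation in $\lambda_B\in\mathbb R$ and $u:B\to\mathbb R$
$$\tau\log\sum_{a\text{ internal}}\overline\pi(a|s)e^{(r(s,a)+p_{s,a}u)/\tau}=\lambda_B+u(s),\qquad s\in B.\tag{3}$$
The number $\lambda_B$ is the best regularized reward per step inside $B$. We set $\lambda_B=-\infty$ for trivial rooms. The *gain* $g$ is constant on rooms and solves
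$$g(B)=\max\big(\{\lambda_B\}\cup\{p_eg:\ e\text{ is a jump from }B\}\big).\tag{4}$$
Let $\Delta(s,a)=g(s)-p_{s,a}g\ge0$. A jump is *free* if $\Delta=0$ and *costly* otherwise. There are three kinds of rooms:

- $B$ is *passing* if $g(B)>\lambda_B$. It then has a free jump.
- $B$ is *open* if $g(B)=\lambda_B$ and it has a free jump.
- $B$ is *closed* if $g(B)=\lambda_B$ and it has no free jump.

The *index* $\kappa$ is constant on rooms, vanishes on closed rooms, and otherwise solves
$$\kappa(B)=\mathbf 1_{\{B\text{ open}\}}+\max\{p_e\kappa:\ e\text{ is a free jump from }B\}.\tag{5}$$

**Lemma 1.** *Equation (3) has a solution, and $\lambda_B$ is unique. Equations (4) and (5) have unique solutions, and $\kappa\ge0$. Moreover, there is a function $w\ge0$, constant on rooms, such that $w(s)\ge1+p_{s,a}w$ for every jump $(s,a)$.*

Thus $\kappa(s)$ is the largest expected number of jumps from open rooms that the agent can make without losing gain. We write $\kappa_\nu=\sum_s\nu(s)\kappa(s)$.

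### 2.3 Growth of the optimal value

**Theorem 1.** *For all $n\ge1$ and $s\in\mathcal S$,*
$$\big|V_*^{(n)}(s)-ng(s)-\tau\kappa(s)\log n\big|\le C.$$

Inserting this estimate into the formula for $\pi_*^{(i)}$ gives the order of every optimal probability:
$$\pi_*^{(i)}(a|s)\asymp e^{-i\Delta(s,a)/\tau}\;i^{\,p_{s,a}\kappa-\kappa(s)}.\tag{6}$$

## 3 Matryoshkas with few dolls

### 3.1 Dolls and phases

A policy *uses $k$ dolls* if $i\mapsto\pi^{(i)}$ takes at most $k$ values, in any order. It *has $k$ phases* if $\{1,\dots,n\}$ splits into at most $k$ intervals on which this map is constant. The dolls may depend on $n$ and $k$. Let $R_k^{\rm dolls}(n)\le R_k^{\rm phases}(n)$ be the smallest losses in these two classes.

For $x\ge1$, set $L_0(x)=x$ and $L_{j+1}(x)=\max\{1,\log L_j(x)\}$. Then $\log^*x$ is the least $j$ such that $L_j(x)=1$.

### 3.2 The loss with $k$ dolls

**Theorem 2.** *For all $n,k\ge1$,*
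$$\big|R_k^{\rm phases}(n)-\tau\kappa_\nu L_{2k+1}(n)\big|\le C.$$
*If the open rooms are aperiodic, the same estimate holds for $R_k^{\rm dolls}(n)$. In all cases, $R_k^{\rm dolls}(n)\ge\tau\kappa_\nu L_{2k|\mathcal S|+1}(n)-C$.*

In particular, the price of stationarity in any finite MDP is $\tau\kappa_\nu\log\log\log n+O(1)$.

**Intuition of the proof: the two-state case.** This paragraph is heuristic. Let $\tau=1$. Suppose that the agent can either wait or move to an absorbing state, and that its only payoff is the entropy of its trajectory. The optimum is $\log(n+1)$, attained by a uniform exit time.

A doll that exits with probability $x/n$ at each step concentrates the exit on about $n/x$ times, which loses $\log x$. With probability about $e^{-x}$ it never exits, which loses $\log n$. The sum $\log x+e^{-x}\log n$ is smallest near $x=\log\log n$.

With $k$ phases and rates $x_1/n<\dots<x_k/n$, the loss is roughly
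$$\log x_1+e^{-x_1}\log x_2+\dots+e^{-x_k}\log n.$$
All terms but the first stay bounded when $x_j\approx\log\log x_{j+1}$. This accounts for the two logarithms per doll.

### 3.3 The number of dolls

Let $K_\varepsilon(n)$ be the least number of dolls in a policy of horizon $n$ with loss at most $\varepsilon$.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, which may also depend on $\nu$, such that the following hold for all $n$.*

*(i) If $\kappa_\nu=0$, then $K_\varepsilon(n)\le C_\varepsilon$.*

*(ii) If $\kappa_\nu>0$, then $\frac1{2|\mathcal S|}\log^*n-C_\varepsilon\le K_\varepsilon(n)\le\frac12\log^*n+C_\varepsilon$.*

*(iii) If $\kappa_\nu>0$ and the open rooms are aperiodic, then $\big|K_\varepsilon(n)-\frac12\log^*n\big|\le C_\varepsilon$.*

The leading term in (iii) depends neither on the accuracy nor on the MDP.

### 3.4 Nested policies

The optimal dolls are nested: one infinite sequence serves every horizon. Keeping this property costs many more dolls.

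**Proposition 1.** *There is a sequence $(\pi^{(i)})_{i\ge1}$ whose truncations $(\pi^{(1)},\dots,\pi^{(n)})$ have bounded loss and use at most $1+\log_2n$ dolls. If $\kappa_\nu>0$, every sequence whose truncations have bounded loss contains $\Omega(\log n)$ different dolls among its first $n$ terms.*

### 3.5 Time as an input

Consider now Boltzmann policies $\pi^{(i)}(a|s)\propto\overline\pi(a|s)e^{h^{(i)}(s,a)/\tau}$ with preferences $h^{(i)}$.

**Proposition 2.** *(i) There is a function $\psi$ such that the preferences*
$$h^{(i)}(s,a)=\psi(s,a)+i\,p_{s,a}g+\tau\log i\;p_{s,a}\kappa$$
*have loss at most $C$ from every state and at every horizon.*

*(ii) If $\|h^{(i)}\|\le b$ for all $i\le n$, then the loss from $s$ is at least $\tau\kappa(s)\log n-C(1+b)$.*

A fixed network that is continuous in the input $1-1/i\in[0,1]$ has bounded preferences, so it misses the whole logarithmic term.

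## 4 An analytical task

Consider a game in which the state $\ell\in\{0,\dots,\ell_{\max}\}$ is the number of lives left. State $0$ is absorbing and pays $r_0$. In every other state there are two actions, with a uniform baseline. The safe action pays $r_1>r_0$ and keeps the state. The risky action pays an arbitrary amount $r_2$ and costs one life with probability $\varphi\in(0,1]$.

Each state is an aperiodic room, with $\lambda_0=r_0$ and $\lambda_\ell=r_1-\tau\log2$ for $\ell\ge1$. Let $\tau_c=(r_1-r_0)/\log2$.

For $\tau<\tau_c$, the risky action is costly at $\ell=1$ and free at $\ell\ge2$. For $\ell\ge2$, Equation (5) reads $\kappa(\ell)=1+(1-\varphi)\kappa(\ell)+\varphi\kappa(\ell-1)$. Hence, for $\ell\ge1$,
$$\kappa(\ell)=\frac{\ell-1}{\varphi},\qquad V_*^{(n)}(\ell)=n(r_1-\tau\log2)+\tau\,\frac{\ell-1}{\varphi}\log n+O(1).$$
By (6), an optimal agent with a spare life takes risks at a rate of order $1/i$. It needs $\frac12\log^*n+O_\varepsilon(1)$ dolls, for every $r_2$ and every $\tau<\tau_c$.

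At $\tau=\tau_c$ the index becomes $\ell/\varphi$. For $\tau>\tau_c$ all rooms $\ell\ge1$ are passing, the index vanishes, and a bounded number of dolls suffices.

## 5 Conclusion

One index governs the long-horizon role of non-stationarity in finite max-entropy MDPs. It gives the logarithmic term of the optimal value and the coefficient of the loss with any number of phases. When it is positive, no fixed number of dolls keeps the loss bounded. In every finite MDP, however, $\frac12\log^*n+O_\varepsilon(1)$ dolls can replace all $n$ of them.

**Limitations.** (a) The results concern representation, and we do not claim that gradient ascent finds these policies. (b) The constants depend on the MDP, and at practical horizons they can exceed the iterated logarithms. (c) A positive index requires a tie between gains. Repeated structure forces such ties, as in Section 4, but a generic perturbation of the rewards removes them. (d) For periodic rooms, we do not identify the constant in front of $\log^*n$. (e) Infinite state or action spaces are not covered.

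## Appendix

Appendix A proves Lemma 1, and Appendix B decomposes the value of an arbitrary policy. Appendix C proves the theorems and propositions. Appendix D discusses the assumptions.

Dividing the rewards by $\tau$ divides the values and $g$ by $\tau$, and leaves $\kappa$ unchanged. We therefore take $\tau=1$, and we write $\rho(s,a)=r(s,a)+\log\overline\pi(a|s)$.

## A Rooms and jumps

**Proof of Lemma 1.** Let $T_Bu(s)$ denote the left-hand side of (3). We use the usual vanishing discount argument. For $\gamma\in[\frac12,1)$, the contraction $v\mapsto T_B(\gamma v)$ has a fixed point $v_\gamma$, and $(1-\gamma)\|v_\gamma\|\le\|T_B0\|$. The function $x_\gamma=v_\gamma-\min v_\gamma\ge0$ satisfies
$$T_B(\gamma x_\gamma)=x_\gamma+(1-\gamma)\min v_\gamma.$$
Keeping one term of the sum gives $\frac12p(s,a,s')x_\gamma(s')\le x_\gamma(s)+C$ for every internal pair $(s,a)$ and every $s'\in B$. Following edges from a zero of $x_\gamma$, we see that $x_\gamma$ is bounded uniformly in $\gamma$. A subsequential limit as $\gamma\to1$ solves (3). The number $\lambda_B=\lim_nT_B^n0/n$ is unique.

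Now form a collapsed MDP whose states are the rooms. In room $B$, the agent chooses a jump from $B$, or stops if $B$ is nontrivial. Every deterministic stationary strategy stops almost surely. Otherwise it would have a recurrent class of rooms, and its jumps together with the internal pairs of these rooms would form an end component containing a jump.

In a finite MDP where all stationary strategies stop almost surely, the Bellman operator is a contraction in a weighted supremum norm, for any rewards (Bertsekas and Tsitsiklis, 1996, Proposition 2.2). Its unique fixed point is the optimal value. We apply this three times:

- Reward $1$ for each jump gives $w$.
- Reward $\lambda_B$ for stopping in $B$ gives $g$.
- Allowing only free jumps, allowing stops only in closed rooms, and paying $1$ for each jump from an open room gives $\kappa$. ∎

We fix a solution $u$ of (3) in each nontrivial room, and set $u=0$ on trivial rooms. Define
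$$\omega(s,a)=e^{\rho(s,a)+p_{s,a}u-u(s)-g(s)}.$$
Let $\delta=g(B)-\lambda_B$ on a nontrivial room $B$, and $\delta=1$ on trivial rooms. Then $\delta>0$ exactly on passing rooms. By (3), internal pairs satisfy $\omega(s,a)=e^{-\delta(s)}\sigma(a|s)$, where $\sigma(\cdot|s)$ is a probability distribution that is positive on all internal actions.

A free jump is *tight* if it attains the maximum in (5). In each room $B$ that is not closed, fix a tight jump $(s_B,a_B)$. Let $H(s)<\infty$ be the expected time to reach $s_B$ from $s\in B$ under $\sigma$, with $H(s_B)=0$.

Finally, fix $m$ such that within a room, any state can be reached from any other by an internal path of length at most $m$. In aperiodic rooms, we also require a path of length exactly $m$.

## B A decomposition of the value

Fix a policy of horizon $n$ and an initial state $s$. Let $q_t$ be the probability that $\pi^{(n-t)}(\cdot|S_t)$ gives to jumps. Let $d_t$ be $1-q_t$ times the KL divergence of this distribution, conditioned on internal actions, from $\sigma(\cdot|S_t)$. We set $d_t=0$ if $q_t=1$.

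The number of jumps before time $t$, plus $w(S_t)$, is a supermartingale. Hence
$$\mathbb E\sum_tq_t=\mathbb E[\text{number of jumps}]\le\|w\|.\tag{7}$$
For $N\le n$, let $Y$ count the jumps from open rooms before time $N$, and let $Z$ count the costly jumps before time $N$. Summing (5) along the trajectory gives
$$\mathbb EY+\mathbb E\kappa(S_N)\le\kappa(s)+(1+\|\kappa\|)\,\mathbb EZ,\tag{8}$$
with equality if the policy uses only internal pairs and tight jumps.

**Lemma 2.** *Let $G_N$ be the expected regularized reward of the first $N$ steps. Uniformly in $\pi$, $n$ and $N\le n$,*
$$G_N+(n-N)\,\mathbb Eg(S_N)=ng(s)+\mathbb E\sum_{t<N}\Big[q_t\log\frac1{q_t}-d_t-(1-q_t)\delta(S_t)-(n-1-t)\Delta(S_t,A_t)\Big]+O(1).$$

*Proof.* Let $\mu_t=\pi^{(n-t)}(\cdot|S_t)$, so that $G_N=\mathbb E\sum_{t<N}(\rho(S_t,A_t)-\log\mu_t(A_t))$. Substitute $\rho(s,a)=\log\omega(s,a)+g(s)+u(s)-p_{s,a}u$.

The terms in $u$ telescope in expectation to $O(1)$. Since $\mathbb Eg(S_{t+1})=\mathbb Eg(S_t)-\mathbb E\Delta(S_t,A_t)$, we have
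$$\sum_{t<N}\mathbb Eg(S_t)+(n-N)\,\mathbb Eg(S_N)=ng(s)-\sum_{t<N}(n-1-t)\,\mathbb E\Delta(S_t,A_t).$$
It remains to evaluate $\sum_a\mu_t(a)\log(\omega(S_t,a)/\mu_t(a))$. Jumps contribute $q_t\log(1/q_t)+O(q_t)$. Internal actions contribute
$$-d_t-(1-q_t)\delta(S_t)-(1-q_t)\log(1-q_t),$$
where $0\le-(1-q_t)\log(1-q_t)\le q_t$. The errors sum to $O(1)$ by (7). ∎

We will also use the elementary bound
$$D_{\rm KL}(\mu\|\mu')\le\sum_a\frac{(\mu(a)-\mu'(a))^2}{\mu'(a)}.\tag{9}$$

## C Proofs

### C.1 The optimal value and time features

**Proof of Theorem 1 and Proposition 2.** For a real number $x$ and functions $f_i$, let
$$W_i=ig+\kappa\log(i+1)+u+xw-f_i.$$
For $i\ge1$, direct substitution gives
$$e^{TW_{i-1}(s)-W_i(s)}=\Big(1+\frac1i\Big)^{-\kappa(s)}\sum_a\omega(s,a)\,e^{-(i-1)\Delta(s,a)}\,i^{\,p_{s,a}\kappa-\kappa(s)}\,e^{-x(w(s)-p_{s,a}w)}\,e^{f_i(s)-p_{s,a}f_{i-1}}.\tag{10}$$
For internal pairs, the three middle factors of the summand equal $1$.

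*Upper bound.* Take $f_i=0$ and $x>0$ large. Internal actions contribute $e^{-\delta(s)}$ to the sum, or $0$ in a trivial room. Costly jumps contribute at most $Ce^{-ci}$. Free jumps contribute at most $Ce^{-x}$ in a passing room, at most $Ce^{-x}/i$ in an open room, and nothing in a closed room.

Recall that $\delta>0$ on passing rooms and $\kappa\ge1$ on open rooms. For $x$ large enough, (10) is therefore at most $1+Ce^{-ci}$. Since $T$ is monotone and commutes with adding constants, induction gives $V_*^{(n)}\le W_n+C$.

*Lower bound.* Let $F=2\|\kappa\|+\|\delta\|$. Take $f_i=FH/(i+1)$ on open rooms, $f_i=FH$ on passing rooms and $f_i=0$ on closed rooms. Take $x<0$ with $|x|$ large. We claim that (10) is at least $1$ for $i\ge2\|H\|$. Note that
$$(1+1/i)^{\kappa(s)}\le e^{\|\kappa\|/i}\le1+e^{\|\kappa\|}/i.$$

- In a closed room, $\kappa=0$ and the internal actions contribute $1$.
- In any other room $B$, let $s\ne s_B$. Then $\sum_a\sigma(a|s)p_{s,a}H=H(s)-1$. By Jensen's inequality, the internal actions contribute at least $e^{F-\delta(s)}$ if $B$ is passing. They contribute at least $\exp\big(\frac Fi(1-\frac{H(s)}{i+1})\big)\ge e^{F/(2i)}$ if $B$ is open. Both bounds are at least $e^{\|\kappa\|/i}$.
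- At $s_B$ in a passing room, the action $a_B$ contributes at least $ce^{|x|}$.
- At $s_B$ in an open room, the internal actions contribute at least $1-F\|H\|/i$, and $a_B$ contributes at least $ce^{|x|}/i$.

Here $c$ does not depend on $x$, so the claim holds for $|x|$ large. Including the finitely many smaller $i$, we obtain $TW_{i-1}\ge W_i-C/i^2$ for all $i\ge1$.

Let $\widetilde W_{i-1}$ be $W_{i-1}$ with the term $f_{i-1}$ deleted on open rooms, and let $\pi^{(i)}=\mu_{\widetilde W_{i-1}}$. These dolls have preferences of the form stated in Proposition 2(i). Since $\|\widetilde W_{i-1}-W_{i-1}\|\le C/i$, the bound (9) gives $D_{\rm KL}(\pi^{(i)}\|\mu_{W_{i-1}})\le C/i^2$. By (1) and induction, $V_\pi^{(n)}\ge W_n-C$. This proves Theorem 1 and Proposition 2(i).

Under the assumption of Proposition 2(ii), every nonzero $q_t$ is at least $ce^{-2b}$. Lemma 2 with $N=n$, together with (7), gives $V_\pi^{(n)}\le ng+C(1+b)$. Theorem 1 then concludes the proof. ∎

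### C.2 The loss with $k$ dolls: upper bound

For $q\in(0,1]$, define the doll $\sigma_q$ as follows:

- At $s_B$ in an open room, play $a_B$ with probability $q$, and follow $\sigma$ otherwise.
- At $s_B$ in a passing room, play $a_B$.
- In all other states, follow $\sigma$.

A *sojourn* starts at time $0$ or just after a jump, and ends with the next jump. By (7), the expected number of sojourns is at most $1+\|w\|$. Under $\sigma_q$, a sojourn has expected length at most $1+\|H\|$ in a passing room, and at most $(1+\|H\|)/q$ in an open room.

The expected time to reach a closed room is therefore at most $C/q$, and closed rooms are never left. By Markov's inequality and the Markov property, from any state,
$$\mathbb P_{\sigma_q}(S_t\text{ is not in a closed room})\le2e^{-c_0qt}\tag{11}$$
for some $c_0>0$.

Suppose that $\pi$ plays $\sigma_{q(t)}$ at time $t$. Then $d_t=0$, no costly jump occurs, and the expected time spent in passing rooms is bounded. Lemma 2, equality in (8) and Theorem 1 give
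$$V_*^{(n)}(s)-V_\pi^{(n)}(s)=\mathbb E\sum_{t<n}\mathbf 1_{\{\text{jump from an open room at }t\}}\log(nq(t))+\mathbb E\kappa(S_n)\log n+O(1).\tag{12}$$

**Proof of the upper bound in Theorem 2.** We may assume that $n$ is large. We may also assume that $k\le\log^*n$, since $L_{2k+1}(n)=1$ from that value on. Let $D=\max\{1,2/c_0\}$, and for $j=1,\dots,k+1$ set
$$z_j=L_{2(k+1-j)}(n),\qquad x_j=D4^jz_j.$$
In chronological order, phase $j\le k$ lasts $\lfloor n2^{-j}\rfloor$ steps and uses $\sigma_{x_j/n}$. The last phase is extended to the end of the episode. For large $n$ and all $j\le k$, we have $x_j\le D4^{\log^*n}L_2(n)\le n$ and $\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$.

Let $\beta_j$ be the probability of being outside the closed rooms at the end of phase $j$. By (11), $\beta_j\le2e^{-2^jz_j}$. By (8), the expected number of jumps from open rooms is at most $\kappa(s)$ in phase $1$, and at most $\|\kappa\|\beta_j$ in phase $j+1$. Moreover, $\mathbb E\kappa(S_n)\le\|\kappa\|\beta_k$ and $n\le x_{k+1}$. Hence (12) is at most
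$$\kappa(s)\log x_1+\|\kappa\|\sum_{j=1}^k\beta_j\log x_{j+1}+C.$$
Since $\log z_{j+1}\le e^{z_j}$ and $z_j\ge1$, we have $\beta_j\log x_{j+1}\le Cje^{-2^j}$, which is summable. Also $\log x_1\le L_{2k+1}(n)+C$. The loss is thus at most $\kappa(s)L_{2k+1}(n)+C$ from every state $s$ simultaneously. ∎

### C.3 The loss with $k$ dolls: lower bound

Let $n$ be large and let $N=n-\lceil\sqrt n\,\rceil$. Define the nonnegative cost
$$\xi_t=q_t\log^+(nq_t)+d_t.$$
We first show that every sojourn in an open room incurs the iterated logarithm.

**Lemma 3.** *Start at a time $t_0\le N$ from a state of an open room $B$. Let $\zeta$ be the time of the first jump, with $\zeta=\infty$ if there is none, and let*
$$\Lambda=\mathbb E\sum_{t_0\le t<N}\xi_t\mathbf 1_{\{t\le\zeta\}}+\tfrac12\log n\;\mathbb P(\zeta\ge N).$$
*(a) If $\pi$ has $k$ phases, or if $\pi$ uses $k$ dolls and $B$ is aperiodic, then $\Lambda\ge L_{2k+1}(n)-C$.*

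*(b) If $\pi$ uses $k$ dolls, then $\Lambda\ge L_{2k|\mathcal S|+1}(n)-C$.*

*Proof.* We begin with (a). Since $\Lambda\ge0$, we may assume that $k\le\log^*n$. The *level* of a doll is $n$ times its largest jump probability over the states of $B$.

Suppose that $0\le y<y'$, that $e\le y'\le\sqrt n$, and that no doll of $\pi$ has its level in $(y,y']$. Steps 1 and 2 show that, for a constant $C_1\ge1$,
$$e^{-2y}\log y'\le\Lambda+\frac{C_1(\Lambda+1)}{\log y'}.\tag{13}$$

*Step 1: low rates may fail to end the sojourn.* Call a step *low* if $nq_t\le y$. Given the past, each step ends the sojourn by a low jump with probability at most $y/n\le\frac12$. So with probability at least $(1-y/n)^n\ge e^{-2y}$, either $\zeta\ge N$ or the jump occurs at a step that is not low. That is,
$$e^{-2y}\le\mathbb P(\zeta\ge N)+\mathbb E\sum_{t_0\le t<N}q_t\mathbf 1_{\{t\le\zeta,\ nq_t>y\}}.$$
Let $U$ be the set of times in $[t_0,N)$ whose doll has level above $y'$. A step that is not low can only occur at a time in $U$. At such a step,
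$$q_t\log y'=q_t\log(nq_t)+q_t\log\frac{y'}{nq_t}\le\xi_t+\frac{y'}n.$$
Since $\log y'\le\frac12\log n$, we deduce that
$$e^{-2y}\log y'\le\Lambda+\frac{y'}n\sum_{t\in U}\mathbb P(\zeta\ge t).\tag{14}$$

*Step 2: high rates cannot be avoided for free.* Call $t\in U$ *regular* if $t-m\ge t_0$ and, in the case of $k$ phases, the times $t-m,\dots,t$ lie in one phase. At most $km$ times in $U$ are not regular.

Let $t$ be regular, and suppose that the sojourn is still running at time $t-m$. From the current state, some internal path reaches a state with jump probability above $y'/n$, at a time in $[t-m,t]$. In the case of phases, this holds because the doll is constant on that interval. In the aperiodic case, we take a path of length exactly $m$.

Cut this path at the first point where one of the following occurs:

- the jump probability exceeds $y'/n$;
- the next action $a$ of the path has probability below $\sigma(a|\cdot)/2$, conditionally on an internal action being chosen.

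Before that point, the jump probabilities are at most $\frac12$, and each step of the path is followed with probability bounded below by a constant. The agent therefore reaches that point without jumping with probability at least $c$.

If the first condition holds there, then $\xi\ge y'\log y'/n$. Otherwise, Pinsker's inequality gives $\xi\ge d\ge c\ge c\,y'\log y'/n$. Consequently,
$$c\,\frac{y'\log y'}n\,\mathbb P(\zeta\ge t-m)\le\mathbb E\sum_{t'=t-m}^t\xi_{t'}\mathbf 1_{\{t'\le\zeta\}}.$$
Sum over regular $t$. Each $t'$ is counted at most $m+1$ times, and $\mathbb P(\zeta\ge t)\le\mathbb P(\zeta\ge t-m)$. Hence
$$\frac{y'}n\sum_{t\in U}\mathbb P(\zeta\ge t)\le\frac{km}{\sqrt n}+\frac{C\Lambda}{\log y'}.$$
Since $k\log y'\le\log^*n\,\log n\le C\sqrt n$, this and (14) prove (13).

*Step 3: counting levels.* Let $A=\Lambda+C_1+1\ge2$. Define $y_0=0$ and $y_{j+1}=\exp(Ae^{2y_j})$. For $(y,y')=(y_j,y_{j+1})$, the left-hand side of (13) equals $A$, while the right-hand side is at most $\Lambda+C_1<A$. So $(y_j,y_{j+1}]$ contains a level whenever $y_{j+1}\le\sqrt n$. There are at most $k$ levels, hence $y_{k+1}>\sqrt n$.

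For $j\ge1$, we have $y_j\ge e^A>4$, and therefore
$$4y_{j+1}\le y_{j+1}^2\le\exp(2e^{3y_j})\le\exp(e^{4y_j}).$$
This gives $L_2(n)\le4y_k$, and $L_2(4y_{j+1})\le4y_j$ for all $j\ge1$. Thus $L_{2k}(n)\le4y_1=4e^A$ and $L_{2k+1}(n)\le A+\log4$, which proves (a).

For (b), call a level any number $nq$, where $q$ is the jump probability of a doll of $\pi$ at a state of $B$. There are at most $k|\mathcal S|$ levels. If none lies in $(y,y']$, every step that is not low satisfies $q_t\log y'\le\xi_t$. Step 1 then gives $e^{-2y}\log y'\le\Lambda$ directly, and Step 3 applies with $k|\mathcal S|$ in place of $k$. ∎

**Proof of the lower bounds in Theorem 2.** Bounded values of $n$ are absorbed in the constant, so let $n$ be large. By Theorem 1, the last $n-N$ steps are worth at most
$$(n-N)g(S_N)+\tfrac12\kappa(S_N)\log n+C.$$
We apply Lemma 2 to the first $N$ steps and bound its terms as follows.

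- Each costly jump is penalized by at least $c\sqrt n$.
- In a passing room, $q\log(\delta/q)\le\delta$ gives $q\log(1/q)-(1-q)\delta\le Cq$. These terms sum to at most $C$ by (7).
- In the other rooms, we use $q\log(1/q)\le q\log n-q\log^+(nq)+1/n$. All jumps from closed rooms are costly.

Let $X$ be the sum of $\xi_t$ over the times $t<N$ spent in open rooms. We obtain, for every policy,
$$V_\pi^{(n)}(s)-ng(s)\le\big(\mathbb EY+\tfrac12\mathbb E\kappa(S_N)\big)\log n-\mathbb EX-(c\sqrt n-\log n)\,\mathbb EZ+C.\tag{15}$$

Let $L$ be the iterated logarithm in the relevant part of Lemma 3, so that $L\le L_3(n)\le\frac12\log n$. Let $I$ indicate that $S_N$ lies in an open room, so that $I\le\kappa(S_N)$. Exactly $Y+I$ sojourns in open rooms start by time $N$, and $\mathbb E[Y+I]\le C$ by (7). Applying Lemma 3 at the start of each of them, with the strong Markov property, gives
$$\mathbb EX+\tfrac12\log n\;\mathbb EI\ge L\,\mathbb E[Y+I]-C.$$
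Insert this into (15), and use $(\frac12\log n-L)I\le(\frac12\log n-L)\kappa(S_N)$ followed by (8):
$$\begin{aligned}V_\pi^{(n)}(s)-ng(s)&\le(\log n-L)\big(\mathbb EY+\mathbb E\kappa(S_N)\big)-(c\sqrt n-\log n)\,\mathbb EZ+C\\&\le(\log n-L)\kappa(s)-(c\sqrt n-C\log n)\,\mathbb EZ+C.\end{aligned}$$
For large $n$, the term in $\mathbb EZ$ can be dropped. By Theorem 1, the loss from $s$ is at least $\kappa(s)L-C$. Averaging over $\nu$ concludes the proof. ∎

### C.4 Arbitrary accuracy

Theorem 2 only controls the loss up to a constant. To reach any $\varepsilon$, we round the optimal dolls during most of the episode, and use Section C.2 for the few trajectories that have not yet settled.

By (6), there is $\alpha\in(0,1]$ such that the probabilities $\pi_*^{(i)}(a|s)$ have the following orders.

| Room | Internal action | Tight jump | Other jump |
|---|---|---|---|
| Passing | $\asymp1$ | $\asymp1$ | $O(i^{-\alpha})$ |
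| Open | $\asymp1$ | $\asymp1/i$ | $O(i^{-1-\alpha})$ |
| Closed | $\asymp1$ | none | $O(i^{-1-\alpha})$ |

**Lemma 4.** *In an open or closed room $B$, every internal pair satisfies $\pi_*^{(i)}(a|s)=\sigma(a|s)(1+O(1/i))$.*

*Proof.* By Theorem 1, the functions $v_i=V_*^{(i)}-ig-\kappa\log(i+1)-u$ are uniformly bounded. For internal pairs,
$$\pi_*^{(i)}(a|s)=\sigma(a|s)\,(1+1/i)^{-\kappa(s)}\,e^{p_{s,a}v_{i-1}-v_i(s)}.\tag{16}$$
By the table, the sum of (16) over internal actions is $1-O(1/i)$ and is bounded away from $0$. Hence
$$v_i(s)=\log\sum_a\sigma(a|s)e^{p_{s,a}v_{i-1}}+O(1/i).$$
Differentiate $\theta\mapsto\log\sum_a\sigma(a|s)e^{\theta p_{s,a}v_{i-1}}$ and integrate over $[0,1]$. This gives $v_i=M_iv_{i-1}+O(1/i)$ on $B$, where $M_i$ is a stochastic matrix. Its entries vanish off the internal graph and are at least $c$ on its edges.

Let $\operatorname{osc}(v)$ be the largest oscillation of $v$ on a cyclic class of this graph. Let $m'$ be a large multiple of the period. A product of $m'$ matrices $M_i$ preserves each cyclic class, and its entries within a class are at least $c^{m'}$. It therefore contracts $\operatorname{osc}$ by a factor $1-c^{m'}$. So
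$$\operatorname{osc}(v_{i+m'})\le(1-c^{m'})\operatorname{osc}(v_i)+C/i,$$
which implies $\operatorname{osc}(v_i)=O(1/i)$.

All internal successors of $s$ lie in one cyclic class. Hence $p_{s,a}v_{i-1}=M_iv_{i-1}(s)+O(1/i)=v_i(s)+O(1/i)$, and (16) gives the claim. ∎

**Proof of Theorem 3.** If $L_j(n)\le b$, then $\log^*n\le j+\log^*b$. The lower bounds thus follow from Theorem 2.

For the upper bounds, fix small numbers $\gamma,\eta>0$ and a large integer $i_0$. The constants $c,C$ below do not depend on them. For bounded $n$ we use $\pi_*$, so we may assume that $n$ is large in terms of these parameters. Let $n'=\lfloor\gamma n\rfloor$. The policy has three stages.

*First stage: $i>n'$.* Jumps that are not tight receive probability $0$.

- In open and closed rooms, round the optimal probability of each tight jump down to a multiple of $\eta/n$. Distribute the remaining mass according to $\sigma$.
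- In passing rooms, round the optimal probabilities of internal actions and tight jumps down to multiples of $\eta$. At each state, give the remaining mass to a fixed one of these actions.

Tight jumps from open rooms have optimal probability at most $C/(\gamma n)$. The number of dolls in this stage is therefore bounded in terms of $\gamma$ and $\eta$.

*Second stage: $i_0<i\le n'$.* Follow the policy of Section C.2 for horizon $n'$, with $k=\lceil\frac12\log^*n\rceil$ phases.

*Third stage: $i\le i_0$.* Play $\pi_*^{(i)}$.

We first control the trajectory in the first stage. For small $\eta$, internal actions and tight jumps keep the lower bounds of the table. Suppose that $i>n'+m$ steps remain. By walking to $s_B$ and playing $a_B$, the agent jumps within $m+1$ steps with probability at least $c$ from a passing room, and at least $c/i$ from an open room. Summing over $i$ and using (7), we get
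$$\sum_{i=n'+m+1}^n\Big(\mathbb P(S_{n-i}\text{ is in a passing room})+\frac1i\,\mathbb P(S_{n-i}\text{ is in an open room})\Big)\le C.$$
In particular, the expected time spent in passing rooms during the first stage is at most $C$. Closed rooms are never left in this stage, so the same sum gives
$$\mathbb P(S_{n-n'}\text{ is not in a closed room})\le\frac C{\log(1/\gamma)}.$$

We now bound the loss through (2). By (9), the table and Lemma 4, the divergence at a step of the first stage is at most $C(\eta^2/n+i^{-1-\alpha})$ in open and closed rooms. It is at most $C(\eta^2+i^{-\alpha})$ in passing rooms. The first stage thus costs at most $C(\eta^2+(n')^{-\alpha})$.

The last $n'$ steps lose at most $C$ from any state. Indeed, $L_{2k+1}(n')=1$, and replacing the final $i_0$ dolls by optimal ones cannot lower the value. From a closed room, the agent follows $\sigma$ throughout the second stage. By (9), the table and Lemma 4, it then loses at most $C\sum_{i>i_0}i^{-1-\alpha}\le Ci_0^{-\alpha}$.

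The total loss from any state is therefore at most
$$C\Big(\eta^2+(n')^{-\alpha}+i_0^{-\alpha}+\frac1{\log(1/\gamma)}\Big).$$
This is below $\varepsilon$ for a suitable choice of parameters and all large $n$. The policy uses at most $\frac12\log^*n+C_\varepsilon$ dolls.

If $\kappa_\nu=0$, then (8) shows that $\kappa(S_{n-n'})=0$ almost surely. From such states, the policy of Section C.2 with $k=1$ already has bounded loss. Using it in the second stage proves (i). ∎

### C.5 Nested policies

**Proof of Proposition 1.** Choose $D$ such that $2e^{-c_0D}\le\frac12$. For $i$ in the block $[2^j,2^{j+1})$, let $\pi^{(i)}=\sigma_q$ with $q=\min\{1,D2^{-j}\}$.

Fix $n$ and let $J=\lfloor\log_2n\rfloor$. By (11), each complete block with $2^j\ge D$ at least halves the probability of being outside the closed rooms. This probability is thus at most $C2^{j-J}$ when block $j$ begins, and at most $C/n$ at the end of the episode. In block $j$ we have $0\le\log(nq)\le C+J-j$. By (8) and (12), the loss is at most
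$$C\sum_{j\le J}2^{j-J}(1+J-j)+C,$$
which is bounded.

Conversely, consider a sequence whose truncations have bounded loss. Constants may now depend on this sequence and on $\nu$. Choose $s$ with $\nu(s)\kappa(s)>0$. The loss from $s$ is also bounded. By (8) and $\kappa\ge0$,
$$\kappa(s)-\mathbb EY-\tfrac12\mathbb E\kappa(S_N)\ge\tfrac12(\kappa(s)-\mathbb EY)^+-C\,\mathbb EZ.$$
Together with (15) and Theorem 1, this gives $\frac12(\kappa(s)-\mathbb EY)^+\log n+\mathbb EX\le C$ for large $n$. Hence $\mathbb EY\ge\kappa(s)/2$ and $\mathbb EX\le C$ for large $n$.

Let $b\ge2$ be an integer. Jumps made with $q_t>b/n$ contribute at most $\mathbb EX/\log b$ to $\mathbb EY$. Jumps made with $q_t<1/(bn)$ contribute at most $1/b$. So for a large fixed $b$ and all large $n$, one of the first $n$ dolls has a jump probability in $[1/(bn),b/n]$.

Apply this to the horizons $b^{3j}\le n$. The corresponding intervals are disjoint, and each doll has at most $|\mathcal S|$ jump probabilities. There are therefore $\Omega(\log n)$ different dolls among the first $n$. ∎

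## D Assumptions

- **Finite spaces.** Finiteness bounds the expected number of jumps, and keeps the nonzero values of $\Delta$ and $\delta$ away from zero.

- **Aperiodicity.** It is used only in Step 2 of Lemma 3, and it cannot be dropped from the sharp estimate for $R_k^{\rm dolls}$. Take $\rho=0$ and a deterministic cycle of length $P$, with a fixed initial state and a jump from each state to one absorbing state. While the agent is on the cycle, time determines its position. Reserve one doll that never jumps. Each of the other $k-1$ dolls can store $P$ rates, one per state, and the schedule selects a rate by using that doll once every $P$ steps. The construction of Section C.2, with $D$ multiplied by a constant, then has loss at most $L_{2P(k-1)+1}(n)+C$.

- **Ties.** If $B$ is open, following the jumps $(s_{B'},a_{B'})$ shows that $\lambda_B$ is an average of the values $\lambda_{B'}$ of closed rooms. The possible weights form a finite set determined by $p$. Adding a constant to the internal rewards of $B$ shifts $\lambda_B$ and no other $\lambda_{B'}$. So for fixed $p$, $\overline\pi$ and $\tau$, the index vanishes for Lebesgue almost every reward table. It stays positive under perturbations that treat identical rooms identically in the task of Section 4.
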